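# A Short Proof of Convergence for Herded Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Herded Gibbs is a deterministic counterpart of the Gibbs sampler. Bornn, Chen, de Freitas, Eskelin, Fang and Welling proved that on a fully connected graphical model it has error $O(1/T)$ after a burn-in of $O(\log T)$ sweeps. In this paper, we derive their theorem, with its explicit constant, from one counting identity and the triangle inequality. The argument also improves the constant and shows that neither a burn-in nor a minimum sample size is needed.

## 1 Introduction

An average of $T$ random samples typically has error of order $1/\sqrt T$. Deterministic samplers can do better by remembering their past errors and correcting them. Herding, due to Welling [9], stores the accumulated error in a weight. As long as the weight stays bounded, the average error is $O(1/T)$.

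Bornn et al. [1] applied herding to each full conditional of a Gibbs sampler. Their main result, Theorem 2 of [1], says that on a fully connected graph the whole empirical joint distribution then converges at rate $O(1/T)$. The result also appears in [3, 4], and Yamashita and Suzuki [10] study variants with shared weights. We know of no shorter proof than that of [1], although we have not been able to check the full texts of [3, 4, 10].

The proof in [1] divides transition counts by visit counts to form an empirical transition matrix. The denominators must be bounded from below, which takes a recursion along paths showing that every state is visited at a linear rate. The empirical matrix is then compared with the Gibbs kernel. Finally, the sampling window is moved forward until its distribution enters a small ball around the target, and an induction keeps it there.

In this paper, we avoid all of these stages by means of two observations. First, there is no need to divide: the error in a count is exactly the net change of one weight, however rarely that weight is used. Second, there is no need to keep moving the window: a shift by one sweep replaces just one sample. The empirical distribution is therefore already an approximate fixed point of the Gibbs kernel, and an approximate fixed point of a contraction is close to the true one. Related ideas occur in work on rotor walks and chip-firing [5, 6, 8], which we discuss in Section 5.

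## 2 Herded Gibbs Sampling

Let $\pi$ be a distribution on $\{0,1\}^N$ with support $\mathcal X_+$. We work with binary variables, as the analysis in [1] does; Remark 4 covers larger alphabets.

On a fully connected graph, node $i$ is conditioned on the vector $\mathbf x_{-i}$ of all other coordinates. For each $i$ and each value $\mathbf z$ of $\mathbf X_{-i}$ with positive probability, the sampler keeps a weight $w_{i,\mathbf z}$ for the conditional
$$p_{i,\mathbf z}=\pi(X_i=1\mid \mathbf X_{-i}=\mathbf z).$$
The scanning order is fixed, and we number the nodes in that order.

> **Algorithm 1** (Herded Gibbs [1]).
>
> Choose any $\mathbf x^{(0)}\in\mathcal X_+$ and any weights $w_{i,\mathbf z}\in(p_{i,\mathbf z}-1,\,p_{i,\mathbf z}]$.
>
> For each sweep $k=0,1,\dots$ and each node $i=1,\dots,N$, put $t=kN+i$ and $\mathbf z=\mathbf x^{(t-1)}_{-i}$, and then:
>
> 1. Set $\mathbf x^{(t)}_{-i}=\mathbf z$ and $x_i^{(t)}=\mathbb I(w_{i,\mathbf z}>0)$.
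> 2. Add $p_{i,\mathbf z}-x_i^{(t)}$ to $w_{i,\mathbf z}$.

## 3 Analysis

We measure the error of the samples recorded between sweeps. Write $\delta_{\mathbf x}$ for the point mass at $\mathbf x$, and let $d_v(\cdot)=\frac12\|\cdot\|_1$.

**Definition 1.** For integers $T\ge1$ and $\tau\ge0$, the empirical distribution of $T$ samples starting from sweep $\tau$ is
$$P_T^{(\tau)}=\frac1T\sum_{k=\tau}^{\tau+T-1}\delta_{\mathbf x^{(kN)}} .$$

Two quantities enter the bound. One is the Dobrushin coefficient $\eta$ of a sweep of ordinary Gibbs sampling, recalled in Appendix A.1. The other is $M=m_1+\dots+m_N$, where $m_i$ counts the values $\mathbf z$ with $0<p_{i,\mathbf z}<1$. For fixed $i$, these values correspond to disjoint pairs of states in $\mathcal X_+$, so
$$M\le \tfrac12N|\mathcal X_+|\le N2^{N-1}. \tag{1}$$

**Theorem 1.** *For herded Gibbs on a fully connected graph with a fixed scanning order and $\eta<1$,*
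$$d_v\big(P_T^{(\tau)}-\pi\big)\le\frac{M+1}{(1-\eta)\,T}\qquad\text{for all }T\ge1,\ \tau\ge0 .$$

To state the theorem of [1], we recall its constants. Let $\pi_{\min}$ be the smallest nonzero value of $\pi(x_i\mid\mathbf x_{-i})$. Let $t^*\ge1$ be such that ordinary Gibbs, started at any position in the scan, can pass from any state of $\mathcal X_+$ to any state of $\mathcal X_+$ in exactly $t^*$ single-node updates. Put
$$l=\pi_{\min}^{t^*},\qquad B=\lceil t^*/N\rceil\, l+\sum_{j=0}^{t^*-1}\pi_{\min}^{j}\,2^{\min\{N,j\}} .$$

**Corollary 2** (Theorem 2 of [1]). *Under the hypotheses of Theorem 1,*
$$d_v\big(P_T^{(\tau)}-\pi\big)\le\frac\lambda T,\qquad \lambda=\frac{2N(1+\eta)}{l(1-\eta)},$$
*whenever $T\ge 2B/l$ and $\tau>\log_{2/(1+\eta)}\frac{(1-\eta)lT}{4N}$. In fact, the inequality holds for all $T\ge1$ and $\tau\ge0$.*

Taking $\tau=0$ removes the logarithm from the $O(\log T/T)$ bound that [1] gives for sampling without burn-in.

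The proof of Theorem 1 follows the $T$ samples through one sweep. Updating node $i$ changes their empirical distribution as a Gibbs update would, up to an error of $m_i/T$. At the end of the sweep we have the original samples back, with one exception. Gibbs therefore moves $P_T^{(\tau)}$ by at most $(M+1)/T$, while shrinking its distance to $\pi$ by the factor $\eta$. Complete proofs are in the appendices, and they assume no result of [1].

## 4 Example: A Simple Complete Graph

The two-variable model tested in [1] has
$$\pi(0,0)=\tfrac14-\epsilon,\qquad \pi(0,1)=\pi(1,0)=\epsilon,\qquad \pi(1,1)=\tfrac34-\epsilon .$$
Take $0<\epsilon\le1/8$. Then $p_{i,0}=4\epsilon$ and $p_{i,1}=1-4\epsilon/3$ for both nodes. A Gibbs sweep moves from $\mathbf x$ to $\mathbf y$ with probability $\pi(y_1\mid x_2)\,\pi(y_2\mid y_1)$, so $\eta=p_{1,1}-p_{1,0}=1-16\epsilon/3$. With $M=4$, $t^*=2$ and $l=(4\epsilon/3)^2$, the two constants are
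$$\frac{M+1}{1-\eta}=\frac{15}{16\,\epsilon},\qquad \lambda=\frac{27(1+\eta)}{64\,\epsilon^3}.$$
At $\epsilon=0.01$ they are about $94$ and $8.2\times10^5$.

For this model, the constant of Theorem 1 is within a factor of ten of the best possible. Start at $(0,0)$ with $w_{i,\mathbf z}=p_{i,\mathbf z}-\frac12$. Until the state changes, each node reads the weight $4\epsilon j-\frac12$ at its $j$th update. The first $T=\lfloor 1/(8\epsilon)\rfloor+1$ samples, counting $\mathbf x^{(0)}$, thus all equal $(0,0)$. Hence
$$T\,d_v\big(P_T^{(0)}-\pi\big)=T\big(\tfrac34+\epsilon\big)>\frac{3}{32\,\epsilon}.$$

## 5 Conclusions and Future Work

On a fully connected graph, bounded weights make the empirical distribution of herded Gibbs nearly invariant, and near invariance gives the $O(1/T)$ rate. The invariant interval for a weight, the empirical distributions within a sweep, and the use of the Dobrushin coefficient are all present in [1]. Our contribution is to combine them without visiting rates, empirical transition matrices or a burn-in analysis.

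The closest ideas outside herding concern deterministic random walks, a connection already noted in [1]. Holroyd and Propp [5, Theorem 4] obtain $O(1/T)$ errors for the visit frequencies of rotor walks, using a potential built from expected hitting times. They also observe [5, Section 1.7] that a finite rotor walk is eventually periodic and that its limiting frequencies solve the stationarity equations. Our argument can be read as a finite-$T$ form of that observation, needing neither periodicity nor rational probabilities. Shiraga [8] allows irrational probabilities for reversible chains, by expanding the error over time and summing it with mixing estimates. Li and Propp [6] deduce convergence of their hunger game from the boundedness of a vector that records the failure of stationarity. These results concern other processes and have other constants. Our last step, which divides a residual by $1-\eta$, is the standard error estimate for a contraction; see Seneta [7] for its use in Markov chain perturbation theory.

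Full connectivity enters the proof only in Equation (3), where each weight must belong to a single pair of states. On a sparse graph a weight serves several pairs and controls only the sum of their errors. The present argument therefore does not address sparse graphs, including the separate result of [1] for independent variables. Extending it would require conditions under which the individual errors are small.

## A Proof of Theorem 1

### A.1 Notation

Distributions are row vectors. Let $\mathcal T_i$ be the stochastic matrix on $\mathcal X_+$ that redraws $x_i$ from $\pi(\cdot\mid\mathbf x_{-i})$, and let $\mathcal T=\mathcal T_1\cdots\mathcal T_N$. Each $\mathcal T_i$ fixes $\pi$, so $\pi\mathcal T=\pi$.

The Dobrushin coefficient of a stochastic matrix $K$ is
$$\eta(K)=\max_{\mathbf x,\mathbf y}d_v\big(K(\mathbf x,\cdot)-K(\mathbf y,\cdot)\big)\le1,$$
and $\eta=\eta(\mathcal T)$. For distributions $\mu$ and $\nu$ we have the textbook inequality [2]
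$$d_v(\mu K-\nu K)\le\eta(K)\,d_v(\mu-\nu). \tag{2}$$
Indeed, $\mu-\nu=d_v(\mu-\nu)\,(\alpha-\beta)$ for some distributions $\alpha$ and $\beta$, and $(\alpha-\beta)K$ is an average of differences of rows of $K$.

If $\mathcal T$ is extended to states outside $\mathcal X_+$, as in [1], its coefficient can only increase. Our bounds therefore hold under either convention.

### A.2 The Argument

*Step 1: The weights are bounded.* Consider a weight $w\in(p-1,p]$ with conditional probability $p$.

- If $w>0$, then $p>0$, the output is $1$, and the new weight is $w+p-1\in(p-1,\,2p-1]$.
- If $w\le0$, then $p<1$, the output is $0$, and the new weight is $w+p\in(2p-1,\,p]$.

Thus the state stays in $\mathcal X_+$ and the weight stays in $(p-1,p]$. Its net change over any period is at most $1$ in absolute value, and is zero if $p\in\{0,1\}$.

*Step 2: The weights record the error.* Fix $T$ and $\tau$, and put
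$$P_i=\frac1T\sum_{k=\tau}^{\tau+T-1}\delta_{\mathbf x^{(kN+i)}},\qquad 0\le i\le N,$$
so that $P_0=P_T^{(\tau)}$. Suppose that during sweeps $\tau,\dots,\tau+T-1$ the weight $w_{i,\mathbf z}$ is used $n\ge0$ times and outputs $1$ on $n_1$ of them. Writing $p=p_{i,\mathbf z}$, its net change is $\Delta_{i,\mathbf z}=np-n_1$.

The weight is used exactly when node $i$ is reached with $\mathbf x_{-i}=\mathbf z$. So $TP_{i-1}$ gives total mass $n$ to the two states with $\mathbf x_{-i}=\mathbf z$. The Gibbs update and the herded update divide this mass as follows.

| | $x_i=1$ | $x_i=0$ |
|---|---|---|
| Gibbs, $TP_{i-1}\mathcal T_i$ | $np$ | $n-np$ |
| Herded, $TP_i$ | $n_1$ | $n-n_1$ |
| Difference | $\Delta_{i,\mathbf z}$ | $-\Delta_{i,\mathbf z}$ |

Summing over $\mathbf z$ and applying Step 1 gives
$$d_v(P_i-P_{i-1}\mathcal T_i)=\frac1T\sum_{\mathbf z}|\Delta_{i,\mathbf z}|\le\frac{m_i}T. \tag{3}$$

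*Step 3: The samples are an approximate fixed point.* We have the telescoping sum
$$P_N-P_0\mathcal T=\sum_{i=1}^N(P_i-P_{i-1}\mathcal T_i)\,\mathcal T_{i+1}\cdots\mathcal T_N,$$
so (2) and (3) give $d_v(P_N-P_0\mathcal T)\le M/T$. Also $d_v(P_0-P_N)\le1/T$, because $P_N$ is obtained from $P_0$ by replacing the sample $\mathbf x^{(\tau N)}$ with $\mathbf x^{((\tau+T)N)}$. Therefore
$$
\begin{aligned}
d_v(P_0-\pi)&\le d_v(P_0-P_N)+d_v(P_N-P_0\mathcal T)+d_v(P_0\mathcal T-\pi\mathcal T)\\
&\le\frac1T+\frac MT+\eta\,d_v(P_0-\pi).
\end{aligned}
$$
Subtracting the last term and dividing by $1-\eta$ proves the theorem. $\square$

The next two remarks are extensions and are not needed for Corollary 2.

**Remark 3** (Dropping $\eta<1$). Step 3 gives $d_v(P_0-P_0\mathcal T)\le(M+1)/T$ with no assumption on $\eta$. By (2) and the triangle inequality, $d_v(P_0-P_0\mathcal T^r)\le r(M+1)/T$ for every $r\ge1$, and so
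$$\big(1-\eta(\mathcal T^r)\big)\,d_v(P_0-\pi)\le\frac{r(M+1)}T .$$
With positive probability, a Gibbs sweep stays put or makes any prescribed single flip within $\mathcal X_+$. If such flips connect $\mathcal X_+$, then $\mathcal T^r$ has positive entries for $r=|\mathcal X_+|$. In that case $\eta(\mathcal T^r)<1$ and the rate is again $O(1/T)$. Otherwise the sampler never leaves its initial component, and it cannot converge to $\pi$.

**Remark 4** (Larger alphabets). Suppose a conditional $\mathbf p$ is supported on $q$ values. Herding keeps a vector $\mathbf w\in\mathbb R^q$, outputs an index $a$ maximizing $w_a$, and adds $\mathbf p-\delta_a$ to $\mathbf w$. Initialize so that $\sum_b w_b=0$ and $w_b\ge p_b-1$ for all $b$, for example at $\mathbf w=\mathbf 0$. Both conditions persist, since the chosen coordinate is nonnegative before the update and the others increase.

Thus $\mathbf w-\mathbf p+\mathbf 1$ is always nonnegative with total mass $q-1$, and any net change $\Delta$ of $\mathbf w$ has $d_v(\Delta)\le q-1$. As in Step 2, the entries $\Delta_b=np_b-n_b$ are the errors in the counts. Theorem 1 therefore holds with $M$ equal to the sum of $q-1$ over all pairs $(i,\mathbf z)$.

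## B Proof of Corollary 2

An admissible $t^*$ exists, because (2) and $\eta<1$ make ordinary Gibbs converge to $\pi$ from every state of $\mathcal X_+$ and every position in the scan.

Run ordinary Gibbs for $t^*$ single-node updates from a state of $\mathcal X_+$. Each state of $\mathcal X_+$ is the endpoint of a path of probability at least $\pi_{\min}^{t^*}=l$. Hence $1\le|\mathcal X_+|\le1/l$, and (1) gives
$$M+1\le\frac N{2l}+\frac1l\le\frac{2N(1+\eta)}l .$$
So $(M+1)/(1-\eta)\le\lambda$, and Theorem 1 yields the stated bound for all $T\ge1$ and $\tau\ge0$. $\square$
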